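# The Approximation Threshold of History-Dependent Tree Policies, with Application to Triage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A triage guideline must be short enough to read, and it must account for how patients evolve. Grand-Clément et al. (2021) model such guidelines as *tree policies* for finite-horizon Markov Decision Processes (MDPs). They show that optimal tree policies may depend on the history, and they propose Markovian heuristics without guarantees. We determine how well the history-dependent problem can be approximated.

Consider a triage MDP, in which exclusion ends the process, and measure a policy by its improvement over never excluding. One backward pass, with $m$ exact cost-sensitive tree fits per period, earns at least $m/(m+1)$ of the improvement of the best admissible tree policy. Its output is history-dependent and overlays $m$ admissible trees in each period. For $m=1$ this is a $1/2$-approximation. It takes polynomial time for trees of fixed depth and for trees on a single score.

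We prove two matching lower bounds. When the horizon is part of the input, any larger constant is NP-hard to achieve, even if admissible trees have one split on one score. With only two periods, any larger constant requires queries of exponential total length if the admissible sets are arbitrary and accessible only through the fitting subroutine. The algorithm and the NP-hardness result extend to general MDPs with a baseline that ignores the current state and covers all occupancy measures within an integer factor $\kappa$. The threshold is then $m/(m+\kappa)$.

**Key words:** Triage guidelines, Tree policies, Markov Decision Process, Hardness of approximation

## 1. Introduction

When ventilators run short, clinicians rely on written guidelines to decide who starts treatment and who continues it. These guidelines ask a few questions at admission and at each reassessment. The questions are hard to choose because their values interact: whether a patient should be kept on treatment today depends on what the next reassessment will be able to detect.

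Grand-Clément, Goh, Chan, Goyal and Chuang (2021), henceforth GGCGC, formalize this choice as the *Optimal Tree Policy* problem (OTP). The designer selects one decision tree per period of an MDP. The action may depend on the past, but it may depend on the current state only through its leaf. GGCGC show that the past can matter. They then restrict attention to Markovian policies, prove that optimizing these is NP-hard even for given trees, and give two heuristics that call a tree-fitting subroutine once per period. In their Section 3.5 they name history dependence as the obstacle to performance guarantees. They also leave open whether repeated passes with updated state distributions would help.

We study (OTP) as originally defined, and we find how far algorithms for it can go. Our contributions are the following.

- *Fixed trees.* Once the trees are given, an optimal history-dependent policy can be computed in polynomial time. It remembers only the previous state and action (Proposition 1). All of the difficulty of (OTP) lies in choosing the trees.

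- *An algorithm with a guarantee.* For triage MDPs, one backward pass with exact fits earns half of the optimal improvement over never excluding, at every horizon. The fits are cost-sensitive and are weighted by the population that would be seen *without triage*. Overlaying $m$ trees per period raises the share to $m/(m+1)$. For general MDPs with a baseline of coverage $\kappa$ (Definition 2), the share is $m/(m+\kappa)$ (Theorem 1).

- *A matching hardness result.* For all positive integers $m$ and $\kappa$, any larger constant is NP-hard to achieve when the horizon is part of the input (Theorem 2). This holds on a single score, where fitting is easy. For triage, it also holds with the reward parameters of the GGCGC ventilator model (Proposition 2).

- *A matching unconditional bound.* Suppose that the admissible sets are arbitrary and are reached only through the fitting subroutine. Then exceeding $m/(m+1)$ by a constant takes exponential effort, even in triage MDPs with two periods (Theorem 3). In this model, repeated passes cannot improve the worst-case ratio in polynomial time.

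For example, consider triage on one score. An efficient algorithm can guarantee 90% of the improvement of the best guideline with $k$ thresholds per period if it may use $9k$ thresholds. Unless P = NP, it cannot do so with $8k$.

**Outline.** We review related work below. Section 2 presents the model, Section 3 the algorithm and Section 4 the lower bounds. Section 5 returns to ventilator triage and discusses limitations. All proofs are in the appendices.

### 1.1. Related literature

**Interpretable sequential decisions.** The closest work is GGCGC, whose Algorithm 2 also fits trees inside a backward recursion. Ciocan and Mišić (2022) prove NP-hardness for tree policies in optimal stopping and give a greedy heuristic. Vos and Verwer (2023) compute optimal size-limited tree policies by mixed-integer programming. We know of no earlier approximation guarantee or inapproximability bound for the history-dependent problem (OTP).

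**Policy search.** Optimizing backward against a baseline distribution is the idea of Policy Search by Dynamic Programming (Bagnell et al. 2003). Our Lemma 1 is a form of the performance difference lemma (Kakade and Langford 2002). The usual analysis under a coverage assumption needs the policy class to be closed under policy improvement, and Krishnamurthy et al. (2025) show that the method can fail otherwise. Tree policies need not have this closure property. We use a weaker one: after any history, a tree policy can fall back on the baseline.

**Choosing what to observe.** With fixed trees, the state is observed coarsely at once and exactly one period later. Proposition 1 is therefore an instance of the standard reduction for delayed observations (Altman and Nain 1992, Bander and White 1999). For sensor selection in factored MDPs, Bhargav et al. (2024) show that greedy choices can be arbitrarily poor.

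**Greedy algorithms and their limits.** Our accounting resembles the factor-two arguments for locally greedy submodular maximization (Fisher et al. 1978) and for prophet inequalities (Samuel-Cahn 1984). In the submodular setting, $1/2$ can be improved to $1-1/e$ (Calinescu et al. 2011). Theorem 2 rules out such an improvement here. Our reduction combines Label Cover with a partition gadget in the style of Feige (1998). Hiding a good solution in a random set family, as we do for Theorem 3, is familiar from combinatorial auctions (Dobzinski et al. 2010).

## 2. Model of sequential decisions

### 2.1. Tree policies

An MDP has periods $t\in[H]$, disjoint finite state sets $\mathbb S_t$, finite action sets $\mathbb A_t$, an initial distribution $p_1$, rewards $r_{sa}$ of either sign, and transitions $P_{sas'}$. All data are rational and given explicitly.

We let a row $P_{sa\cdot}$ sum to less than one. The missing probability represents discharge, which ends the process, and the expected discharge reward is included in $r_{sa}$. All rows in period $H$ are zero. The *return* $R(\pi)$ is the expected total reward of policy $\pi$.

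Each state has a feature vector. A decision tree splits on one feature at a time, and we identify it with the partition of $\mathbb S_t$ into its leaves, called *classes*. Each period has a nonempty set $\mathcal T_t$ of *admissible* trees.

**Definition 1 (Tree policies; GGCGC).** Let $T=(T_1,\dots,T_H)$ be a sequence of trees. A policy belongs to $\Pi_T$ if it chooses $a_t$, possibly at random, using only the history $(s_1,a_1,\dots,s_{t-1},a_{t-1})$ and the class of $s_t$ in $T_t$. We write
$$
R^\star(T)=\max_{\pi\in\Pi_T}R(\pi),\qquad 
\mathrm{OPT}=\max_{T\in\mathcal T_1\times\dots\times\mathcal T_H}R^\star(T). \tag{OTP}
$$

We also consider algorithms that use larger trees than the benchmark. The *overlay* $T\wedge T'$ of two trees is their common refinement, obtained by attaching a copy of $T'$ to every leaf of $T$. An overlay of $m$ trees of depth $k$ has depth at most $mk$. If there is only one feature, which we call a *score*, an overlay of $m$ trees with $k$ splits can be written with at most $mk$ splits.

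### 2.2. Baselines and approximation ratios

For $t\ge2$, a *context* is a pair $z=(s,a)\in\mathbb S_{t-1}\times\mathbb A_{t-1}$ whose transition row $P_{z\cdot}$ is nonzero. Let $Z_t$ be the set of contexts, so that $Z_{H+1}$ is empty. Period 1 has a single context $z_1$, with $P_{z_1s}=p_{1,s}$. Let $d^\pi_t(z)$ be the probability under $\pi$ that $(s_{t-1},a_{t-1})=z$, with $d_1^\pi(z_1)=1$.

**Definition 2 (Baseline and coverage).** A *baseline* is a policy $\beta$ that draws $a_t$ from a distribution $\beta_t(\cdot\mid z)$ depending only on the context. It has *coverage* $\kappa$ if
$$d_t^\pi(z)\le\kappa\, d_t^\beta(z)\quad\text{for all policies }\pi,\text{ all }t\text{ and all }z\in Z_t .$$
We write $R_0=R(\beta)$. A policy $\pi$ has *ratio* $\alpha\in[0,1]$ if
$$R(\pi)-R_0\ge\alpha\,(\mathrm{OPT}-R_0).$$

The baseline is part of the input. It belongs to every $\Pi_T$, so $\mathrm{OPT}\ge R_0$. When rewards are nonnegative, ratio $\alpha$ implies the usual guarantee $R(\pi)\ge\alpha\,\mathrm{OPT}$.

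**Definition 3 (Triage MDP).** In a *triage MDP* the actions are *maintain* and *exclude*, and exclusion ends the process. The baseline always maintains.

This baseline has coverage $1$. Indeed, a context can be reached only by maintaining at every earlier period, and no policy gives such a trajectory more probability than the baseline does.

## 3. Computing history-dependent tree policies

### 3.1. The case of fixed trees

We attach values to contexts. Given $w_{t+1}:Z_{t+1}\to\mathbb R$, extended by zero to pairs outside $Z_{t+1}$, define
$$
q_t(s,a)=r_{sa}+w_{t+1}(s,a),\qquad
F_t(G,z)=\sum_{c\in G}\ \max_{a\in\mathbb A_t}\ \sum_{s\in c}P_{zs}\,q_t(s,a) \tag{1}
$$
for a partition $G$ of $\mathbb S_t$ and a context $z\in Z_t$.

**Proposition 1.** *Fix $T$, and set $w_t(z)=F_t(T_t,z)$ for $t=H,\dots,1$. Then $R^\star(T)=w_1(z_1)$. An optimal policy takes, in context $z$ and class $c$, an action attaining the maximum in (1). It can be computed with $O(HS^2A^2)$ arithmetic operations, where $S=\max_t|\mathbb S_t|$ and $A=\max_t|\mathbb A_t|$.*

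The proof is in Appendix A. The contrast with the NP-hardness of the Markovian problem has a simple cause. A Markovian policy must label a leaf in the same way after every history, whereas here each context labels the leaves separately.

### 3.2. An algorithm for choosing the trees

Define the fitting objective
$$\Phi_t(G)=\sum_{z\in Z_t}d_t^\beta(z)\,F_t(G,z).$$

> **Algorithm 1** (with an integer parameter $m\ge1$).
>
> Compute $d^\beta$ by a forward pass. Then, for $t=H,\dots,1$:
>
> 1. Let $G_0=\{\mathbb S_t\}$.
> 2. For $j=1,\dots,m$, find $T'\in\mathcal T_t$ maximizing $\Phi_t(G_{j-1}\wedge T')$, and set $G_j=G_{j-1}\wedge T'$.
> 3. Set $\hat T_t=G_m$ and $w_t(z)=F_t(\hat T_t,z)$ for all $z\in Z_t$.
>
> Output $\hat T$ and the policy $\hat\pi\in\Pi_{\hat T}$ of Proposition 1.

**Theorem 1.** *For any MDP, any admissible sets and any baseline of coverage $\kappa$, Algorithm 1 satisfies*
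$$R(\hat\pi)-R_0\ \ge\ \frac{m}{m+\kappa}\,(\mathrm{OPT}-R_0).$$
*In particular, for triage MDPs and $m=1$, it returns an admissible tree policy of ratio $1/2$.*

The proof is in Appendix A. The idea is that, averaged under the baseline, the gain that a period misses by not using the optimal tree is at most $1/m$ of the gain that it collects. The collected gains add up to exactly $R(\hat\pi)-R_0$. The optimal policy meets the missed gains at most $\kappa$ times as often as the baseline does.

**Remark 1 (The fitting step).** Step 2 is a cost-sensitive classification tree problem with several outputs. A leaf of $T'$ carries one action for each context and each class of $G_{j-1}$. The objective is a sum over the leaves of $T'$, and each term can be evaluated in polynomial time.

For trees of fixed depth, enumeration solves Step 2 in polynomial time. For trees with at most $k$ splits on one score, the leaves are intervals, so dynamic programming over the last cut point solves it in polynomial time for any $k$. In both cases Algorithm 1 is a polynomial-time algorithm.

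**Remark 2 (The need for history).** Appendix A of GGCGC gives an instance where every Markovian tree policy has return $1/2$ and $\mathrm{OPT}=1$. A constant action is a baseline of coverage $1$ in that instance. Hence no algorithm that outputs admissible Markovian policies has a positive ratio in the sense of Definition 2.

## 4. Limits on further improvement

### 4.1. The case of long horizons

Our first lower bound shows that coordinating the trees across periods is hard even when fitting each of them is easy.

**Theorem 2.** *Fix positive integers $m,k,\kappa$ and $\varepsilon\in(0,1/2)$. Consider MDPs whose horizon is part of the input, with nonnegative rewards, a baseline of coverage $\kappa$ with $R_0=0$, and one score that takes distinct values on the states of each period. It is NP-hard to distinguish between the following cases:*

1. *Some $T$ with at most $k$ splits per period has $R^\star(T)\ge m+\kappa-\varepsilon$.*
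2. *Every $T$ with at most $mk$ splits per period has $R^\star(T)\le m+\varepsilon$.*

*For $\kappa=1$ the instances are triage MDPs. The same statement holds with binary feature vectors, not necessarily distinct, in place of the score, and depth in place of the number of splits.*

Let the admissible trees be those with at most $k$ splits on one score, or those of depth at most $k$. An algorithm with constant ratio $\alpha>m/(m+\kappa)$ and budget $mk$ would separate the two cases for small $\varepsilon$, because Proposition 1 evaluates its trees. Thus, unless P = NP, **$m/(m+\kappa)$ is exactly the best constant ratio achievable in polynomial time with budget $mk$.** Letting $\kappa$ grow shows that general MDPs admit no positive constant ratio for any fixed $m$.

The proof is in Appendix B. We describe it for $\kappa=1$. Each patient can either collect a sure reward $m$ or enter a long course of treatment. Every period of the course offers a small gain, which can be collected only if a threshold sits in a place that depends on the patient. With $k$ thresholds per period, the average total gain is at most about $1$.

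A well-coordinated choice of thresholds concentrates this gain on a few patients. Everyone else takes the sure reward, and the return is about $m+1$. Without coordination, $mk$ thresholds give almost everyone a gain of at most about $m$, which is no better than the sure reward. Deciding whether coordination is possible encodes Label Cover.

### 4.2. The case $H=2$

For a fixed horizon and a fixed depth, (OTP) can be solved by enumeration. For large admissible sets, it is natural to delegate the search to a fitting subroutine, as GGCGC and Algorithm 1 do. We now bound every algorithm of this kind.

**Definition 4 (Fitting oracle).** The algorithm knows the MDP but not the admissible sets. A *query* is a nonempty binary string that specifies, in any fixed encoding, a period $t$ and a real-valued objective on trees. The oracle returns a maximizer in $\mathcal T_t$, breaking ties by a fixed order. The algorithm may be adaptive and randomized. Its *cost* is the total length of its queries, and all other computation is free.

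**Theorem 3.** *For every positive integer $m$ and every $\varepsilon>0$, there are $c>0$ and, for infinitely many $n$, a triage MDP with $H=2$, at most $2n$ states per period and rewards of either sign, with the following property. For every algorithm of cost at most $e^{cn}$, there are admissible sets on which it succeeds with probability $o(1)$ as $n\to\infty$. Here success means outputting at most $m$ admissible trees per period whose overlays support a policy of ratio $m/(m+1)+\varepsilon$.*

The proof is in Appendix C. On these instances, Algorithm 1 reaches $m/(m+1)$ with $2m$ queries of polynomial length. Doing better requires finding a tree that is admissible in both periods. We hide such a tree among exponentially many random ones, so that it is unlikely to win any query.

## 5. Mechanical ventilator triage

### 5.1. Reward parameters

Section 4.2 of GGCGC uses a specific family of rewards. A maintained patient who is discharged after period $t$ earns $C\rho^{t-1}$ if alive and $\rho^{t-1}$ if deceased. An excluded patient dies with probability $p$, earning $\rho^{t-1}/\gamma$, and otherwise earns $C\gamma\rho^{t-1}$. Their experiments take
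$$(C,\rho,\gamma,p)=(100,\ 0.9,\ 0.5,\ 0.99).$$
We call a triage MDP with these rewards, and with any horizon and transition probabilities, a *ventilator MDP*. Its exclusion reward does not depend on the patient's state. This structure does not change the threshold.

**Proposition 2.** *Fix positive integers $m,k$. Consider ventilator MDPs with one score, where admissible trees have at most $k$ splits and the horizon is part of the input. Using $mk$ splits per period, ratio $m/(m+1)$ is achievable in polynomial time. No larger constant ratio is achievable in polynomial time unless P = NP.*

The proof, in Appendix D, encodes the exclusion rewards of Theorem 2 in survival probabilities.

### 5.2. Discussion

**Which population to fit.** GGCGC point out a circularity in backward fitting. The relevant state distribution at period $t$ depends on earlier trees, which have not been chosen yet. Theorem 1 shows that the distribution without triage is enough to attain the optimal worst-case ratio. This distribution is also the one sampled by a cohort in which ventilators were never rationed, such as the Montefiore cohort that they study.

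**Limitations.** Our benchmark is the best tree policy, not the best unconstrained policy. As Definition 1 allows, the trees are common to all patients, but the leaf labels come from a table indexed by the previous state and action. That table need not have a short description.

The lower bounds concern worst cases. Theorem 2 needs long horizons, and Theorem 3 needs admissible sets that are not simply all trees of a given depth. In Proposition 2 the attainable improvement is exponentially small in $H$, so the hardness concerns the share of the improvement and not the share of the total return. Finally, we take the single-patient MDP as given and make no empirical claims.

## 6. Conclusion

For triage MDPs, the history-dependent optimal tree policy problem has approximation threshold $1/2$, both for trees of fixed depth and for trees on one score, unless P = NP. A budget $m$ times larger moves the threshold to $m/(m+1)$, and one backward pass attains it. It remains open which guarantees survive when the table of leaf labels must itself be a small tree.

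## References

Altman E, Nain P (1992) Closed-loop control with delayed information. *Proc. ACM SIGMETRICS*.

Arora S, Lund C, Motwani R, Sudan M, Szegedy M (1998) Proof verification and the hardness of approximation problems. *J. ACM* 45(3).

Arora S, Safra S (1998) Probabilistic checking of proofs: A new characterization of NP. *J. ACM* 45(1).

Bagnell JA, Kakade S, Ng AY, Schneider J (2003) Policy search by dynamic programming. *Advances in Neural Information Processing Systems* 16.

Bander JL, White CC (1999) Markov decision processes with noise-corrupted and delayed state observations. *J. Oper. Res. Soc.* 50(6).

Bhargav J, Ghasemi M, Sundaram S (2024) Optimal sensor and actuator selection for factored Markov decision processes: Complexity, approximability and algorithms. arXiv:2407.07310.

Calinescu G, Chekuri C, Pál M, Vondrák J (2011) Maximizing a monotone submodular function subject to a matroid constraint. *SIAM J. Comput.* 40(6).

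Ciocan DF, Mišić VV (2022) Interpretable optimal stopping. *Management Sci.* 68(3).

Dobzinski S, Nisan N, Schapira M (2010) Approximation algorithms for combinatorial auctions with complement-free bidders. *Math. Oper. Res.* 35(1).

Feige U (1998) A threshold of ln n for approximating set cover. *J. ACM* 45(4).

Fisher ML, Nemhauser GL, Wolsey LA (1978) An analysis of approximations for maximizing submodular set functions II. *Math. Programming Study* 8.

Grand-Clément J, Goh YH, Chan CW, Goyal V, Chuang E (2021) Interpretable machine learning for resource allocation with application to ventilator triage. arXiv:2110.10994.

Hoeffding W (1963) Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58(301).

Kakade S, Langford J (2002) Approximately optimal approximate reinforcement learning. *Proc. ICML*.

Krishnamurthy A, Li G, Sekhari A (2025) The role of environment access in agnostic reinforcement learning. arXiv:2504.05405.

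Raz R (1998) A parallel repetition theorem. *SIAM J. Comput.* 27(3).

Samuel-Cahn E (1984) Comparison of threshold stop rules and maximum for independent nonnegative random variables. *Ann. Probab.* 12(4).

Vos D, Verwer S (2023) Optimal decision tree policies for Markov decision processes. *Proc. IJCAI*.

## Appendix A. Proofs for Section 3

With $q_t$ and $F_t$ as in (1), let
$$F_t^0(z)=\sum_a\beta_t(a\mid z)\sum_sP_{zs}\,q_t(s,a).$$
A sum of maxima is at least the maximum of the sum, and a maximum is at least an average. Therefore, whenever $G'$ refines $G$,
$$F_t(G',z)\ \ge\ F_t(G,z)\ \ge\ F^0_t(z). \tag{2}$$

**Lemma 1.** *For any functions $w_1,\dots,w_H$, any $T$ and any $\pi\in\Pi_T$,*
$$R(\pi)-w_1(z_1)\le\sum_{t}\sum_{z\in Z_t}d^\pi_t(z)\big(F_t(T_t,z)-w_t(z)\big), \tag{3}$$
*with equality if $\pi$ always takes a maximizing action in (1). Moreover,*
$$w_1(z_1)-R_0=\sum_t\sum_{z\in Z_t}d_t^\beta(z)\big(w_t(z)-F_t^0(z)\big). \tag{4}$$

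*Proof.* Write $z_t=(s_{t-1},a_{t-1})$ for $t\ge2$. Along every trajectory,
$$\sum_t r_{s_ta_t}-w_1(z_1)=\sum_t\big(q_t(s_t,a_t)-w_t(z_t)\big),$$
where a term is zero if it refers to a state or context that is not reached.

Condition on a history with $z_t=z\in Z_t$. The next state is $s$ with probability $P_{zs}$, and the distribution of $a_t$ depends on $s$ only through its class. So the conditional expectation of $q_t(s_t,a_t)$ is at most $F_t(T_t,z)$, with equality for maximizing actions. Under $\beta$ it equals $F_t^0(z)$. Taking expectations gives (3) and (4). ∎

*Proof of Proposition 1.* With $w_t=F_t(T_t,\cdot)$, the right side of (3) is zero. Hence $R(\pi)\le w_1(z_1)$ for all $\pi\in\Pi_T$, with equality for the stated policy. Each period has at most $SA$ contexts, and each context takes $O(SA)$ operations. ∎

*Proof of Theorem 1.* Let $w$ be computed by Algorithm 1, so that $w_1(z_1)=R(\hat\pi)$ by Proposition 1. Let $T^\star$ and $\pi^\star$ be optimal for (OTP).

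Fix $t$ and let $G_0,\dots,G_m$ be the partitions built in that period. For every $j\in[m]$ and $z\in Z_t$,
$$\big(F_t(T_t^\star,z)-w_t(z)\big)^+\le F_t(G_{j-1}\wedge T^\star_t,z)-F_t(G_{j-1},z).$$
Indeed, by (2), the right side is nonnegative, its first term is at least $F_t(T^\star_t,z)$, and $F_t(G_{j-1},z)\le F_t(G_m,z)=w_t(z)$.

Multiply by $d_t^\beta(z)$ and sum over $z$. Since $T^\star_t$ was a candidate in Step 2, the resulting right side is at most $\Phi_t(G_j)-\Phi_t(G_{j-1})$. Averaging over $j$ and using (2) again gives
$$
\sum_z d_t^\beta(z)\big(F_t(T^\star_t,z)-w_t(z)\big)^+
\le\frac{\Phi_t(G_m)-\Phi_t(G_0)}{m}
\le\frac1m\sum_z d^\beta_t(z)\big(w_t(z)-F^0_t(z)\big). \tag{5}
$$
Now apply (3), the coverage bound, (5) and (4), in this order:
$$
\begin{aligned}
\mathrm{OPT}-R(\hat\pi)
&\le\sum_{t,z}d_t^{\pi^\star}(z)\big(F_t(T^\star_t,z)-w_t(z)\big)^+\\
&\le\kappa\sum_{t,z}d_t^{\beta}(z)\big(F_t(T^\star_t,z)-w_t(z)\big)^+
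\ \le\ \frac\kappa m\big(R(\hat\pi)-R_0\big).
\end{aligned}
$$
Adding $R(\hat\pi)-R_0$ to both sides proves the theorem. ∎

## Appendix B. Proof of Theorem 2

**Label Cover.** An instance consists of a bipartite graph $(\mathcal U,\mathcal V,\mathcal E)$ without isolated vertices, alphabets $\Gamma$ and $\Sigma$, and a map $\varphi_{uv}:\Sigma\to\Gamma$ for each edge. A labeling $\sigma$ assigns elements of $\Gamma$ to $\mathcal U$ and elements of $\Sigma$ to $\mathcal V$. It satisfies the edge $(u,v)$ if $\varphi_{uv}(\sigma(v))=\sigma(u)$. We use the following consequence of the PCP theorem and parallel repetition (Arora and Safra 1998, Arora et al. 1998, Raz 1998).

> For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where every labeling satisfies at most a fraction $\delta$ of them.

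Choose an integer $Q\ge\kappa(m+1)/\varepsilon$, and take such an instance with $\delta=Q^{-3}$. For a uniformly random edge $(u,v)$, let $\mu(u)$ be the marginal law of $u$ and $\mu(v\mid u)$ the conditional law of $v$. Put
$$L=|\Sigma|,\qquad J=Q^2L,\qquad H=3+J|\mathcal V|,\qquad \xi=\frac1{QJ|\mathcal V|}.$$
Assign a vertex $v(t)\in\mathcal V$ to each period $t\ge4$, so that every vertex gets $J$ periods. A *block* is an element $b=(i,i')$ of $\Sigma\times[k]$, and $i$ is its *label*.

**The MDP.** The transitions are driven by the following independent random variables:

- a vertex $u\sim\mu$ and a uniformly random function $h:\Gamma\to[Q]$;
- uniformly random blocks $b_4,\dots,b_{H+1}$;
- signals $y_4,\dots,y_H\in\{0,1\}$, each equal to $1$ with probability $\xi$.

Every period has the action *exclude*, which ends the process. Period 2 has $\kappa$ continuing actions $j\in[\kappa]$. Every other period has the single continuing action *maintain*. Continuing earns no reward. After action $j$ in period 2, the patient's *type* is $\theta=(u,h,j)$. The states and exclusion rewards are as follows.

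| Period | State | Reward for exclusion |
|---|---|---|
| $1$ | $(u,h)$ | $0$ |
| $2$ | $(u,h)$ | $m$ |
| $3$ | $(\theta,b_4)$ | $0$ |
| $t\ge4$ | $(\theta,b_t,y_t,b_{t+1})$ | $y_t\,\omega_t(\theta,b_t)/\xi$ |

Here, for $v=v(t)$ and a block $b$ with label $i$,
$$\omega_t(\theta,b)=\frac{\mu(v\mid u)}{Q}\,\mathbf 1\{h(\varphi_{uv}(i))=j\}\ \le\ \frac1Q,$$
and $\omega_t(\theta,b)=0$ if $(u,v)\notin\mathcal E$. At period $t\ge 4$, the history already contains $\theta$ and the current block $b_t$. Since $Q,k,\kappa$ and the alphabets are constants, the MDP has polynomial size.

The baseline never excludes and chooses $j$ uniformly, so $R_0=0$. Under any policy, the probability of a context is at most the probability that the driving variables take the values recorded in it. Under the baseline, it is at least $1/\kappa$ times that probability. So the baseline has coverage $\kappa$. For $\kappa=1$ the instance is a triage MDP.

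**The features.** In periods 1 to 3, use any distinct scores, or any binary features in the second version. For $t\ge4$, say that a tree *resolves* block $b$ if two states with current block $b$ lie in different classes.

In the single-score version, list the states by current block, placing those with $y_t=0$ before those with $y_t=1$ within each block. The score of a state is its position in the list. A threshold cuts at most one block, so a tree with at most $mk$ splits resolves at most $mk$ blocks. Conversely, $k$ splits suffice to separate $y_t=0$ from $y_t=1$ within any $k$ given blocks.

In the binary version, there is one feature per block $b$, equal to $y_t\mathbf 1\{b_t=b\}$. A tree resolves $b$ only if it tests feature $b$ on the path followed by the zero vector. So a tree of depth at most $mk$ resolves at most $mk$ blocks. Conversely, a chain of $k$ tests separates $y_t=0$ from $y_t=1$ within any $k$ given blocks.

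The rest of the proof uses only these two properties, so it covers both versions.

**Satisfiable instances.** Let $\sigma$ satisfy all edges. Use one-leaf trees in periods 1 to 3. In period $t\ge4$, separate the signals within the $k$ blocks whose label is $\sigma(v(t))$. Consider the following policy.

- Maintain in periods 1 and 3.
- In period 2, the history contains $(u,h)$. If $h(\sigma(u))\le\kappa$, take action $j=h(\sigma(u))$. Otherwise exclude.
- In period $t\ge4$, exclude exactly when $b_t$ has label $\sigma(v(t))$ and $y_t=1$.

The last event is determined by the history and the current class, so this policy is compatible with the trees.

Fix $(u,h)$ for which the policy continues in period 2. Then $h(\varphi_{uv}(\sigma(v)))=j$ for every neighbor $v$ of $u$. Period $t\ge4$ is reached with probability at least $1-\xi J|\mathcal V|=1-1/Q$, independently of $(b_t,y_t)$. Given that it is reached, its expected reward is $\mu(v(t)\mid u)/(QL)$. These quantities sum to $J/(QL)=Q$. So the patient earns at least $Q-1$ in expectation.

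The policy continues in period 2 with probability $\kappa/Q$. Its return is therefore at least
$$\Big(1-\frac\kappa Q\Big)m+\frac\kappa Q(Q-1)=m+\kappa-\frac{\kappa(m+1)}Q\ \ge\ m+\kappa-\varepsilon .$$

**Instances of value at most $\delta$.** Fix trees within the budget $mk$ and any compatible policy. Let $D_t$ be the set of blocks resolved in period $t$, so that $|D_t|\le mk$. Let $\tau$ be the period of exclusion, with $\tau=\infty$ if there is none.

Condition on the patient acquiring type $\theta=(u,h,j)$. This does not change the law of the blocks and signals. We split the subsequent reward according to whether the current block is resolved.

If $b_t\notin D_t$, the current class is determined by $b_t$. So the event $\{\tau=t,\ b_t\notin D_t\}$ and the value $\omega_t(\theta,b_t)$ are determined by the history and the policy's own randomness, which are independent of $y_t$. Such exclusions contribute
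$$\sum_{t\ge4}\mathbb E\big[\mathbf 1\{\tau=t,\ b_t\notin D_t\}\,\omega_t(\theta,b_t)\big]\le\frac1Q .$$

For resolved blocks we drop the condition $\tau=t$. Their contribution is at most
$$\sum_{t\ge4}\frac1{Lk}\sum_{b\in D_t}\omega_t(\theta,b). \tag{6}$$
Let $n_v(i)$ count the pairs $(t,b)$ such that $v(t)=v$, $b\in D_t$ and $b$ has label $i$. Since $\sum_in_v(i)\le Jmk$, there is a probability distribution $x_v$ on $\Sigma$ with $n_v(i)\le Jmk\,x_v(i)$ for all $i$. Define a distribution on $\Gamma$ by
$$\lambda_u(\ell)=\sum_{v:(u,v)\in\mathcal E}\mu(v\mid u)\ x_v\big(\varphi_{uv}^{-1}(\ell)\big).$$
Substituting the definition of $\omega_t$ and using $J=Q^2L$, we see that (6) is at most
$$Y_j(u,h)=mQ\sum_{\ell\in\Gamma}\lambda_u(\ell)\,\mathbf 1\{h(\ell)=j\}.$$

Given $(u,h)$, the policy earns $0$ by excluding in period 1, earns $m$ by excluding in period 2, or selects some $j$. Hence
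$$R(\pi)\le\mathbb E_{u,h}\max\Big\{m,\ \max_{j\in[\kappa]}Y_j+\frac1Q\Big\}\le m+\frac1Q+\sum_{j=1}^\kappa\mathbb E_{u,h}|Y_j-m|. \tag{7}$$

The distributions $\lambda_u$ depend on the trees but not on $h$, and the values $h(\ell)$ are independent and uniform. So, for fixed $u$, the variable $Y_j$ has mean $m$ and variance at most $m^2Q\sum_\ell\lambda_u(\ell)^2$.

Now label the vertices independently, drawing the label of each $u$ from $\lambda_u$ and that of each $v$ from $x_v$. The expected fraction of satisfied edges is exactly $\mathbb E_u\sum_\ell\lambda_u(\ell)^2$, which is therefore at most $\delta$. By the Cauchy–Schwarz inequality,
$$\mathbb E_{u,h}|Y_j-m|\le m\sqrt{Q\delta}=m/Q .$$
Then (7) gives $R(\pi)\le m+(1+\kappa m)/Q\le m+\varepsilon$. ∎

## Appendix C. Proof of Theorem 3

Choose an integer $Q\ge2$ such that
$$\frac{m+3m^2/Q}{m+1-m/Q}<\frac m{m+1}+\varepsilon, \tag{8}$$
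and let $n$ be a large multiple of $Q$.

**The MDP.** The initial state $s$ is uniform on $[n]$, and exclusion in period 1 earns $m$. Maintaining leads to $(s,y)$, with $y$ uniform on $\{-1,+1\}$. Exclusion in period 2 earns $2Qy$. Maintaining earns nothing, so $R_0=0$.

The states $s$ and $(s,+1)$ have the $s$-th unit vector of $\mathbb R^n$ as their feature vector. The states $(s,-1)$ have the zero vector.

Let $\mathcal B$ be the family of subsets of $[n]$ of size $n/Q$. For $B\in\mathcal B$, let $T^B$ be the chain that tests the coordinates in $B$ one after another. For each $s\in B$, it isolates $s$ in period 1 and $(s,+1)$ in period 2. All other states form one class.

**The admissible sets.** Let $N=\lfloor e^{n/(2Q^3)}\rfloor$. Draw two lists $\mathcal F_1,\mathcal F_2$ of $N$ sets each, and one further set $B^\star$, all independently and uniformly from $\mathcal B$. Put
$$\mathcal T_t=\{T^B:B\in\mathcal F_t\}\cup\{T^{B^\star}\}.$$
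Using $T^{B^\star}$ in both periods, a policy can maintain exactly the patients in $B^\star$ and then exclude those with $y=+1$. So
$$\mathrm{OPT}\ge m(1-1/Q)+1. \tag{9}$$

**Trees from the lists have low value.** Hoeffding's inequality states that the average of $a$ draws without replacement from a population in $[0,1]$ exceeds its mean by $x$ or more with probability at most $e^{-2ax^2}$. Take $a=n/Q$ and $x=1/Q$. Two independent members of $\mathcal B$ then share more than $2n/Q^2$ elements with probability at most $e^{-2n/Q^3}$. By a union bound, with probability $1-o(1)$, every pair in $\mathcal F_1\times\mathcal F_2$ shares at most $2n/Q^2$ elements.

Assume this holds. In each period $t$, overlay at most $m$ trees from $\mathcal F_t$, and let $B_t$ be the union of their sets. Then
$$|B_t|\le mn/Q,\qquad |B_1\cap B_2|\le2m^2n/Q^2 .$$
In Proposition 1, the context $(s,\text{maintain})$ has value $w(s)=Q\,\mathbf 1\{s\in B_2\}$. The best return with these overlays is therefore
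$$
\frac1n\sum_{s\in B_1}\max\{m,w(s)\}+\frac1n\max\Big\{m(n-|B_1|),\ \sum_{s\notin B_1}w(s)\Big\}
\le\frac{m^2}Q+\frac{2m^2}Q+m .
$$
By (8) and (9), a successful algorithm must output $T^{B^\star}$.

**The hidden tree is not found.** Suppose the algorithm has cost at most $\Lambda=N^{1/3}$. Together with the tie-breaking rule, a query for period $t$ ranks the members of $\mathcal B$ strictly. Consider the shortest top segment of this ranking that contains at least a fraction $N^{-1/2}$ of $\mathcal B$. The list $\mathcal F_t$ misses this segment with probability at most $e^{-\sqrt N}$. If the list meets it, then less than a fraction $N^{-1/2}$ of $\mathcal B$ ranks strictly above all of $\mathcal F_t$.

There are at most $2^{\Lambda+1}$ strings of length at most $\Lambda$, and $2^{\Lambda+1}e^{-\sqrt N}\to0$. So, with probability $1-o(1)$, the preceding conclusion holds for all of these queries at once.

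Fix such lists and fix the algorithm's random choices. Run the algorithm against the oracle for the lists alone, stopping it if its cost would exceed $\Lambda$. This run makes at most $\Lambda$ queries, outputs at most $2m$ trees, and is independent of $B^\star$. Adding $T^{B^\star}$ to the admissible sets changes one of its answers with probability at most $\Lambda N^{-1/2}=N^{-1/6}$. If no answer changes, the real run has the same output. The output of the list-only run contains $T^{B^\star}$ with probability at most $2m/|\mathcal B|$.

The overall success probability is thus $o(1)$, uniformly over algorithms. By averaging, the same bound holds for some fixed pair of admissible sets. Any $c<1/(6Q^3)$ satisfies $e^{cn}\le\Lambda$ for large $n$. ∎

## Appendix D. Proof of Proposition 2

Achievability follows from Theorem 1 and Remark 1.

For hardness, take a single-score instance from Appendix B with $\kappa=1$. Maintaining earns nothing, and before period $H$ it follows a stochastic matrix, which we denote by $P_{ss'}$. Exclusion earns some $g(s)\in[0,\bar g]$, where $\bar g=\max_s g(s)>0$.

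We build a ventilator MDP with the same states, scores and initial distribution. Its expected reward for exclusion in period $t$ is $\bar r\rho^{t-1}$, where
$$\bar r=p/\gamma+(1-p)C\gamma=2.48 .$$
A patient maintained in state $s$ before period $H$ is discharged with probability $1/2$, and otherwise moves according to $P$. In period $H$ discharge is certain. Given discharge, the patient is alive with a probability $\psi_s$ that we now choose.

Set $\eta=(\rho/2)^{H-1}/(3\bar g)$ and, for $s\in\mathbb S_t$,
$$M(s)=\bar r-\eta\,(2/\rho)^{t-1}g(s)\ \in\ [\bar r-\tfrac13,\ \bar r].$$
Define $\psi_s$ by
$$
1+99\,\psi_s=\begin{cases}2M(s)-\rho\sum_{s'}P_{ss'}M(s'),&t<H,\\[2pt] M(s),&t=H.\end{cases}
$$
Since $\rho=0.9$ and $\bar r=2.48$, the right side lies in $[2,4]$. So $\psi_s\in(0,1)$. All of these numbers have polynomial bit length.

The expected reward upon discharge from $s$ is $\rho^{t-1}(1+99\psi_s)$. By backward induction, never excluding from $s\in\mathbb S_t$ onward has value $\rho^{t-1}M(s)$. Excluding at $s$ therefore gains
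$$\rho^{t-1}\big(\bar r-M(s)\big)=\eta\,2^{t-1}g(s)$$
over the baseline.

Under any policy, each history ending in period $t$ is $2^{-(t-1)}$ times as likely as in the original MDP. Writing $R'$ for the return in the ventilator MDP, we obtain
$$R'(\pi)-R'_0=\eta\,R(\pi)\qquad\text{for every policy }\pi .$$
Every policy thus has the same ratio in the two instances, and Theorem 2 completes the proof. ∎
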